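# THE DAI–YUAN METHOD IN A GENERAL NORM: GLOBAL CONVERGENCE CHARACTERIZES EUCLIDEAN NORMS IN THREE OR MORE VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dai–Yuan conjugate gradient method can be built on the steepest descent direction of any norm on $\mathbb R^n$, and it keeps its descent property. We prove that it keeps its global convergence under the standard Wolfe conditions if and only if $n\le2$ or the norm comes from an inner product. If $n\ge3$ and the norm is smooth, positively curved, and not Euclidean, then there is a smooth strongly convex function on which the method fails from an open set of starting points, for every choice of Wolfe or exact steps. For smooth, positively curved norms, accumulating the gradients in the dual space restores convergence.

**Key words.** unconstrained optimization, conjugate gradient method, Wolfe conditions, global convergence, duality mapping

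**AMS subject classifications.** 65K05, 90C30, 46C15

## 1. Introduction.

Let $f$ be a smooth function on $\mathbb R^n$ with gradient $g$. The method of Dai and Yuan [6] seeks a minimizer of $f$ by the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\frac{|g_{k+1}|^2}{d_k^Ty_k}\,d_k,\tag{1.1}$$

where $d_1=-g_1$, $y_k=g_{k+1}-g_k$, and $|\cdot|$ is the usual Euclidean length. The steplength $\alpha_k>0$ need only satisfy the standard Wolfe conditions

$$f_k-f_{k+1}\ge-\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{1.2}$$

with fixed $0<\delta<\sigma<1$. It is proved in [6] that, if $f$ is bounded below and $g$ is Lipschitz continuous, then the method either stops at a stationary point or gives

$$\liminf_{k\to\infty}|g_k|=0.\tag{1.3}$$

Now let $\|\cdot\|$ be any norm, with dual norm $\|\cdot\|_*$. Its steepest descent direction (see Golomb and Tapia [9]) is $-s(g)$, where

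$$\|s(g)\|=\|g\|_*,\qquad g^Ts(g)=\|g\|_*^2.\tag{1.4}$$

If (1.4) has several solutions, we fix any selection with $s(-g)=-s(g)$. The $\ell^1$ norm gives greedy coordinate directions, the $\ell^\infty$ norm gives sign vectors, and the spectral norm gives orthogonalized gradient matrices. Steepest descent with Wolfe steps converges in every norm. Moreover, the analysis in [6] needs the inner product only once, to expand a squared length [6, (3.12)]. As all norms on $\mathbb R^n$ are equivalent, it is natural to ask whether this use is merely a convenience.

The theorem of [6] has been extended to hybrid formulas by Dai and Yuan [7], to Riemannian manifolds by Sato [18], and to vector optimization by Lucambio Pérez and Prudente [13]. All these settings have an inner product. Conjugate gradient methods in Banach spaces were considered by Stein [19], and convergent modifications for linear equations were given by Herzog and Wollner [10] and by Estatico et al. [8]. For linear systems, Knyazev and Lashuk [12] and Bouwmeester, Dougherty, and Knyazev [3] studied the slowdown caused by variable or nonsymmetric preconditioners. Our map $s$, in contrast, is fixed and has a symmetric Jacobian wherever it is differentiable. We know of no earlier work that determines the norms for which (1.3) holds.

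Call a norm *Euclidean* if it comes from some inner product. In section 3 we show that the theorem of [6] holds for every norm in the plane, and for no non-Euclidean norm when $n\ge3$. The counterexample there is nonconvex and uses particular Wolfe steps. In section 4 we show that, for smooth and positively curved non-Euclidean norms with $n\ge3$, neither strong convexity nor an accurate line search removes the failure. A convergent modification for these norms is given in section 5.

## 2. The method in a general norm.

We replace the gradient in (1.1) by $s(g)$ and measure it in the dual norm:

$$d_{k+1}=-s(g_{k+1})+\beta_kd_k,\qquad\beta_k=\|g_{k+1}\|_*^2/d_k^Ty_k.\tag{2.1}$$

ALGORITHM 2.1.

*Step* 1. *Choose $x_1$ and set $d_1=-s(g_1)$, $k=1$.*

*Step* 2. *Stop if $g_k=0$. Otherwise set $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k>0$ satisfies* (1.2).

*Step* 3. *Form $d_{k+1}$ from* (2.1), *increase $k$ by one, and return to Step* 2.

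As in [6], (1.4) and (2.1) give $g_{k+1}^Td_{k+1}=\beta_kg_k^Td_k$. By (1.2) and induction, $\beta_k>0$ and every $d_k$ is a descent direction. With exact line searches, $\beta_k$ is the Fletcher–Reeves value $\|g_{k+1}\|_*^2/\|g_k\|_*^2$.

It is useful to normalize the directions. Put

$$p_k=\frac{d_k}{-g_k^Td_k},\qquad v(g)=\frac{s(g)}{\|g\|_*^2},\qquad P(g)=I-v(g)g^T,$$

and write $v_k=v(g_k)$. Then $g^Tv(g)=1$ and $\|v(g)\|=1/\|g\|_*$, and $P(g)=P(-g)$ is a projection onto the hyperplane $g^\perp$. With $x_{k+1}=x_k+t_kp_k$, the normalization and the Wolfe conditions read

$$g_k^Tp_k=-1,\qquad f_k-f_{k+1}\ge\delta t_k,\qquad b_k:=p_k^Ty_k\ge1-\sigma.\tag{2.2}$$

We have $p_1=-v_1$, and dividing (2.1) by $-\beta_kg_k^Td_k$ gives

$$p_{k+1}=p_k-b_kv_{k+1}=P(g_{k+1})p_k-v_{k+1}.\tag{2.3}$$

Thus $p_{k+1}$ is a point of the hyperplane $\{p:g_{k+1}^Tp=-1\}$ nearest to $p_k$ in the given norm. Our analysis concerns how fast such successive projections can grow.

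## 3. Convergence under the standard Wolfe conditions.

We use the hypotheses of [6], which do not depend on the norm. Throughout, $c$ and $C$ are positive constants whose values may change between occurrences.

*Assumption* 3.1. The function $f$ is bounded below. On a neighborhood of $\{x:f(x)\le f(x_1)\}$ it is differentiable and satisfies $|g(x)-g(x')|\le L|x-x'|$.

The first lemma is Zoutendijk's condition [20], with an intermediate estimate retained.

LEMMA 3.2. *Under Assumption 3.1, any infinite iteration $x_{k+1}=x_k+t_kp_k$ with $t_k>0$ that satisfies (2.2) has*

$$\sum_k\frac{|y_k|}{|p_k|}<\infty,\qquad\sum_k\frac1{|p_k|^2}<\infty.\tag{3.1}$$

*Proof.* Since $|y_k|\le Lt_k|p_k|$ and $|y_k||p_k|\ge1-\sigma$, we have

$$f_k-f_{k+1}\ge\frac{\delta|y_k|}{L|p_k|}\ge\frac{\delta(1-\sigma)}{L|p_k|^2}.\tag{3.2}$$

Summation gives (3.1). □

THEOREM 3.3. *Let $n=2$, let the norm be arbitrary, and let Assumption 3.1 hold. Then Algorithm 2.1 stops at a stationary point or satisfies (1.3).*

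*Proof.* Suppose instead that $|g_k|\ge c$ for all $k$. Then $|v_k|\le C$, and $|p_k|\to\infty$ by (3.1).

Let $J$ be the rotation through $\pi/2$, and let $V(p)=\|Jp\|_*$ be the antinorm [14]. For $v=v(g)$, the linear function $p\mapsto v^TJp/\|v\|$ vanishes at $v$, and its modulus is at most $V(p)$. Equality holds for $p\perp g$, because $Jp$ is then a multiple of $g$. Hence at each point of $g^\perp$ the function $V$ has a subgradient orthogonal to $v$. In particular,

$$q_{k+1}:=P(g_{k+1})p_k=p_{k+1}+v_{k+1}$$

minimizes $V$ on the line through $p_k$ and $p_{k+1}$. Therefore

$$V(p_{k+1})\le V(p_k)+C.\tag{3.3}$$

We claim that, for some $c_0>0$ and all sufficiently large $i$,

$$\sum_{k=i}^{j-1}|y_k|\le c_0\quad\Longrightarrow\quad V(p_j)\le V(p_i)+C,\tag{3.4}$$

with $C$ independent of $i$ and $j$.

Put $\rho=|p_i|$. By (2.3), $|p_{k+1}-p_k|\le C|y_k||p_k|$, so the polygonal path $p_i,\dots,p_j$ stays within $Cc_0\rho$ of $p_i$. On this path, $p/|p|$ is therefore within $O(c_0+1/\rho)$ of a fixed unit vector orthogonal to $g_i$. By equivalence of norms, $g^Tv(g)\ge c|g||v(g)|$. So each unit tangent $-v_{k+1}/|v_{k+1}|$ has inner product at most $-c+O(c_0)$ with $g_i/|g_i|$. For small $c_0$ and large $i$, it follows that the polar angle $\phi$ of $p$ is monotone along the path and varies by less than $\pi$, and that arclength satisfies $d\ell\le C\rho\,|d\phi|$.

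The subgradients of $V$ at points with polar angle in a closed interval $I$ fill an arc of the boundary of the convex body $\partial V(0)$. Its length is $\mu(I)$, where $\mu$ is the surface area measure of this body, a finite measure on the circle.

On the edge from $p_k$ to $p_{k+1}$, the function $V$ can increase only at points beyond $q_{k+1}$. Such a point is within $|v_{k+1}|\le C$ of $q_{k+1}$, so their polar angles differ by at most $C/\rho$. One subgradient at $q_{k+1}$ is orthogonal to the edge. Hence, almost everywhere on the path,

$$\frac{dV}{d\ell}\le\mu\big([\phi-C/\rho,\ \phi+C/\rho]\big).$$

By Fubini's theorem, the integral of the right-hand side over $\phi$ is $O(1/\rho)$. Since $d\ell\le C\rho|d\phi|$, this proves (3.4).

Divide the large indices into consecutive blocks, closing a block as soon as its sum of $|y_k|$ exceeds $c_0$. Every block is finite, by (3.4) and $|p_k|\to\infty$. By (3.3) and (3.4), $|p_k|\le Cl$ on the $l$th block. Thus $\sum_k|y_k|/|p_k|\ge\sum_lc_0/(Cl)=\infty$, contrary to (3.1). □

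In higher dimensions we need a theorem of Kakutani [11]; see also [1].

LEMMA 3.4 (Kakutani). *A norm on $\mathbb R^n$, $n\ge3$, is Euclidean if every two-dimensional subspace is the range of a linear projection of norm one.*

The same conclusion holds if every hyperplane through the origin is such a range. Indeed, the projections then descend to show that every three-dimensional quotient satisfies the hypothesis of the lemma. Every three-dimensional subspace of the dual is therefore Euclidean, and the parallelogram law follows.

THEOREM 3.5. *Let $n\ge3$ and let the norm be non-Euclidean. There are a bounded $C^\infty$ function with bounded Hessian and an infinite run of Algorithm 2.1 on it with $\inf_k|g_k|>0$. The steps satisfy (1.2) strictly for all $0<\delta<\sigma<1$.*

*Proof.* Let $\mathcal S$ be the set of finite products of the matrices $P(g)$, including $I$. We first show that $\mathcal S$ is unbounded. Otherwise, as in [17], $\sup_{S\in\mathcal S}|Sp|$ defines a norm in which every $P(g)$ has norm one. By the preceding remark it equals $(p^THp)^{1/2}$ for a positive definite $H$, and each $P(g)$ is $H$-orthogonal. Thus $s(g)$ is parallel to $H^{-1}g$. But $s(g)/\|g\|_*$ is a subgradient of $\|\cdot\|_*$ at $g$. So along any smooth curve $g(t)$ on the ellipsoid $g^TH^{-1}g=1$, the Lipschitz function $\|g(t)\|_*$ has derivative zero wherever it is differentiable. The dual norm is then constant on the ellipsoid, a contradiction.

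Next, for any unit vectors $u$ and $p$ there is an $R\in\mathcal S$ with $u^TRp\ne0$. If $u^Tp\neq0$, take $R=I$. Otherwise take $R=P(g)$ with $g=u+\epsilon p$ and $\epsilon>0$ small, since then

$$u^TP(g)p=-\epsilon\,\big(1-\epsilon p^Tv(g)\big)\ne0.$$

By compactness, there is a finite set $\mathcal R\subset\mathcal S$ with $\max_{R\in\mathcal R}|u^TRp|\ge c|u||p|$ for all $u,p$. Choose $S\in\mathcal S$ with largest singular value at least $3/c$, and let $u$ be the corresponding right singular vector. We obtain

$$\max_{R\in\mathcal R}|SRp|\ge3|p|\quad\text{for all }p.\tag{3.5}$$

Fix a factorization of each $SR$ into projections $P(g)$.

As in Powell [16], we prescribe the iteration first and interpolate afterwards. Take $g_1\neq0$ so small that $p_1=-v(g_1)$ is large. Given $p_k$, choose a maximizing $R$ in (3.5). Let $g_{k+1},g_{k+2},\dots$ be the vectors in the factorization of $SR$, read from right to left, and define $p_{k+1},p_{k+2},\dots$ by (2.3). Since $P(-g)=P(g)$, we may choose each sign so that $g_{j+1}^Tp_j\ge0$, that is, $b_j\ge1$.

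At the end of the product the direction is $SRp_k+O(1)$, whose length is at least $2|p_k|$. We then repeat the procedure. The gradients lie in a finite set of nonzero vectors, the products have bounded length, and $|p_{j+1}|\le C|p_j|$. Hence $|p_k|\ge c\rho^k$ for some $\rho>1$.

Let $x_1=0$ and $x_{k+1}=x_k+t_kp_k$, where $t_k|p_k|\in[1,2k+2]$ is chosen so that $x_{k+1}$ has distance at least one from $x_1,\dots,x_k$. This is possible because each earlier point excludes an interval of length at most two. The numbers $f_k=\sum_{j\ge k}t_j$ are finite. Let $\chi$ be a smooth function that equals one near $0$ and is supported in $|x|<1/2$. Then

$$f(x)=\sum_k\chi(x-x_k)\big(f_k+g_k^T(x-x_k)\big)$$

is bounded, has bounded derivatives, and has value $f_k$ and gradient $g_k$ at $x_k$. Since $f_k-f_{k+1}=t_k$ and $b_k\ge1$, both inequalities in (2.2) are strict. □

For example, take the $\ell^1$ norm on $\mathbb R^3$ and $g=(1,-t,-t)^T$ with $1/2<t<1$. Then $P(g)$ replaces the first coordinate by $t$ times the sum of the other two. Cyclic shifts of $g$ produce exponential growth of Fibonacci type.

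For a Euclidean norm, Algorithm 2.1 is (1.1) after a linear change of variables. So [6] and Theorems 3.3 and 3.5 give the following answer to our question.

COROLLARY 3.6. *Every run of Algorithm 2.1 under Assumption 3.1 stops at a stationary point or satisfies (1.3) if and only if $n\le2$ or the norm is Euclidean.*

## 4. Failure on strongly convex functions.

Call a norm *regular* if, away from the origin, its square is $C^\infty$ with positive definite Hessian. This is what we mean by smooth and positively curved. An example is $(|x|^2+\epsilon\|x\|_4^2)^{1/2}$ for any $\epsilon>0$. In this section each step may be either a Wolfe step or exact.

THEOREM 4.1. *Let $n\ge3$, let the norm be regular and non-Euclidean, and let $0<\delta<\sigma<1$. There are a $C^\infty$ function $f$ with $cI\preceq\nabla^2f\preceq CI$, a nonempty open set $U$, and $\gamma>0$ with the following property. Every run of Algorithm 2.1 from $x_1\in U$, with any Wolfe or exact steps, has $|g_k|\ge\gamma$ for all $k$.*

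The idea is as follows. If $f$ is a function of $\|x\|$, then $v_k$ is parallel to $x_k$, so by (2.3) the angular momentum $x_k\wedge p_k$ is conserved whatever the steplengths are. We perturb $f$ so that one plane of rotation becomes attracting and the angular momentum grows by a fixed factor in each revolution. The iterates then circle the minimizer forever.

Write $\nu(x)$ and $G(x)$ for the gradient and Hessian of $\|\cdot\|$ at $x$. By Legendre duality the dual norm is regular, and its gradient $Y$ satisfies $Y(\nu(x))=x/\|x\|$. Also $v(g)=Y(g)/\|g\|_*$. Let $B(x)=DY(\nu(x))$. The matrices $G(x)$ and $B(x)$ are symmetric and positive semidefinite, with kernels spanned by $x$ and $\nu(x)$, respectively.

By Lemma 3.4, some two-dimensional subspace $\Pi$ is not the range of a projection of norm one. Split vectors as $x=(\bar x,\hat x)\in\mathbb R^2\times\mathbb R^{n-2}$. After a linear change of variables, $\Pi=\{\hat x=0\}$. Nearby planes are graphs $\hat x=A\bar x$ of $(n-2)\times2$ matrices $A$. With primes denoting derivatives in $\theta$, put

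$$e=(\cos\theta,\sin\theta)^T,\qquad X=(e,Ae),\qquad h=X'^TG(X)X'>0.$$

Let $\psi$ be smooth away from $0$ and positively homogeneous of degree one, and let $w=B\nabla\psi$. Evaluating $w$ at $X$, define

$$\lambda(A)=-\int_0^{2\pi}h\,e'^T\bar w\,d\theta,\qquad\Phi(A)=-\int_0^{2\pi}h\,(\hat w-A\bar w)e'^T\,d\theta.\tag{4.1}$$

Both are linear in $\psi$. They will describe the growth of the angular momentum and the drift of the plane in one revolution.

LEMMA 4.2. *One can choose $\psi$ so that $\lambda(0)=1$, $\Phi(0)=0$, and all eigenvalues of $D\Phi(0)$ have negative real part.*

*Proof.* Along the curve $X(\theta)$ we have

$$\nu'=GX',\qquad B\nu'=(X/\|X\|)'.\tag{4.2}$$

First we show that $\psi\mapsto(\lambda(0),\Phi(0))$ is onto. Otherwise there is a pair $(\tau,\Gamma)\ne0$ with $\tau\lambda(0)+\operatorname{tr}(\Gamma^T\Phi(0))=0$ for every $\psi$. This says that, at $A=0$,

$$\int_0^{2\pi}h\,q^TB\nabla\psi\,d\theta=0,\qquad q=(\tau e',\Gamma e').$$

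Take $\psi=\hat x^Ta(x/\|x\|)$ with an arbitrary smooth vector function $a$. Then $\nabla\psi=(0,a)$ on $\Pi$, so $Bq\in\Pi$ for all $\theta$. Also $Bq\perp\nu$, and by (4.2) the line $\Pi\cap\nu^\perp$ is spanned by $B\nu'$. Hence $q$ is a combination of $\nu$ and $\nu'$. Taking inner products with $X$ and $X'$ gives $q=(\tau/h)\nu'$.

If $\tau=0$, this forces $\Gamma=0$, so we may take $\tau=1$. Then $\hat\nu-\Gamma\bar\nu$ is constant in $\theta$. It changes sign under $\theta\mapsto\theta+\pi$, and so it vanishes. Consider the projection $x\mapsto x^\circ=(\bar x+\Gamma^T\hat x,0)$ onto $\Pi$. For $x^\circ\ne0$ we get

$$\|x^\circ\|=\nu(x^\circ)^Tx^\circ=\nu(x^\circ)^Tx\le\|x\|.$$

This contradicts the choice of $\Pi$. We may therefore fix $\psi$ with $\lambda(0)=1$ and $\Phi(0)=0$.

Second, we prove the identity

$$\operatorname{div}\Phi=-n\lambda.\tag{4.3}$$

For fixed $\theta$, the divergence in $A$ of $h(\hat w-A\bar w)e'^T$ is found by differentiating $h(\hat w-A\bar w)_i$ in the direction $u_ie'^T$ and summing over $i$, where $u_i$ is the $i$th coordinate vector of $\mathbb R^{n-2}$. This variation leaves $X$, and hence $w$, unchanged, and it changes $X'$ by $(0,u_i)$. The sum is

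$$2X'^TG\,(0,\hat w-A\bar w)-(n-2)h\,e'^T\bar w=2X'^TGw-nh\,e'^T\bar w.$$

Here we used $(0,\hat w-A\bar w)=w-(e^T\bar w)X-(e'^T\bar w)X'$ and $GX=0$. By (4.2), $X'^TGw$ is the derivative of the periodic function $\psi(X/\|X\|)$, so its integral is zero. This proves (4.3). In particular, $\operatorname{tr}D\Phi(0)=-n$.

Third, we distribute this negative trace over all the eigenvalues, using the idea of stabilization by rotation [5]. Add to $\psi$ a term $\hat x^T\tilde Q(x/\|x\|)\hat x/(2\|x\|)$, where $\tilde Q$ is smooth and symmetric. Its gradient is $(0,\tilde Q\hat x/\|x\|)+O(|\hat x|^2)$ near the curve, so $\lambda(0)$ and $\Phi(0)$ do not change. With $Q=\pi h\tilde Q/\|X\|$, the operator $D\Phi(0)$ changes by

$$A\mapsto-\frac1\pi\int_0^{2\pi}\hat B(\theta)Q(\theta)A\,ee'^T\,d\theta.\tag{4.4}$$

Here $Q(\theta)$ can be any smooth periodic symmetric matrix function. The matrix $\hat B$ is the trailing $(n-2)\times(n-2)$ block of $B$, and it is positive definite because $\bar\nu\ne0$.

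For $Q=\hat B^{-1}$, (4.4) is $A\mapsto AJ$. Regard this as multiplication by $\mathrm i$, identifying $A=[a_1\ a_2]$ with $a_1-\mathrm ia_2\in\mathbb C^{n-2}$. The matrix $-ee'^T$ is $J/2$ plus a symmetric traceless matrix, and the latter anticommutes with $J$. So for constant $Q$, the complex-linear part of (4.4) is $\mathrm iHQ$, where $H$ is the mean of $\hat B$. After a similarity by $H^{1/2}$ this becomes $\mathrm iS$, with $S$ an arbitrary real symmetric matrix.

Let $T$ be the complex-linear part of $D\Phi(0)$ after the same similarity. An antilinear map has real trace zero, so $\operatorname{Re}\operatorname{tr}T=-n/2$. Choose a real orthonormal basis in which the diagonal entries of $\operatorname{Re}T$ are all equal, and hence negative. Let $S$ be diagonal in this basis, with distinct entries. For large $K$, the eigenvalues of $T+\mathrm iKS$ are $\mathrm iKS_{jj}+T_{jj}+o(1)$, and they have negative real parts. Fix such a $K$ and make the corresponding addition (4.4).

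Finally, add $K'$ times the operator $A\mapsto AJ$. On its eigenspaces for $\pm\mathrm i$ in the complexification, the diagonal blocks of the remaining operator are similar to $T+\mathrm iKS$ and its conjugate. By first-order perturbation theory, as $K'\to\infty$ the real parts of the eigenvalues of the sum tend to those of these blocks. A large $K'$ completes the proof. □

Fix this $\psi$. By Lyapunov's theorem there is a positive definite quadratic form $E$, which we scale so that

$$\lambda(A)\ge\tfrac34,\qquad DE(A)\,\Phi(A)\le-cE(A)\qquad\text{whenever }E(A)\le2.\tag{4.5}$$

For small $\eta\ge0$ define

$$N(x)=\|x\|+\eta\psi(x),\qquad F=N+\tfrac12N^2.$$

Constants below are independent of $\eta$ unless indicated. We have $\nabla^2F=(1+N)\nabla^2N+\nabla N\nabla N^T$, where $\nabla^2N=G+O(\eta/|x|)$ annihilates $x$. So $F$ is strongly convex, and its Hessian is bounded outside any neighborhood of $0$. For $x\ne0$ in any fixed bounded set and $|u|=1$,

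$$|\nabla F|\le C,\qquad x^T\nabla F\ge c|x|,\qquad\frac{c\sin^2\angle(u,x)}{|x|}\le u^T\nabla^2F\,u\le\frac C{|x|}.\tag{4.6}$$

Expanding $Y(\nu+\eta\nabla\psi)$ gives

$$v(\nabla F(x))=\frac{x/\|x\|+\eta w(x)+O(\eta^2)}{(1+N)\|\nabla N\|_*},\qquad\|\nabla N\|_*=1+O(\eta).\tag{4.7}$$

For an iterate of the method, put

$$r_k=N(x_k),\qquad m_k=\det(\bar x_k,\bar p_k),\qquad\varepsilon_k=r_k/m_k.$$

When $m_k>0$, let $A_k$ be the matrix whose graph contains $x_k$ and $p_k$, and let $\theta_k$ be the polar angle of $\bar x_k$, followed continuously along the steps. Moving $x$ along $p$ changes neither $m$ nor $A$. If $p_{k+1}=p_k+z$ modulo multiples of $x_{k+1}$, then direct substitution gives, with $e=e(\theta_{k+1})$,

$$m_{k+1}=m_k+|\bar x_{k+1}|\,e'^T\bar z,\qquad A_{k+1}=A_k+\frac{|\bar x_{k+1}|}{m_{k+1}}(\hat z-A_k\bar z)e'^T.\tag{4.8}$$

We write $a\asymp b$ for $cb\le a\le Cb$. Suppose that $r_k\le2$ and $E(A_k)\le2$. Then $m_k$ is comparable to the area spanned by $x_k$ and $p_k$, so the component of $p_k$ orthogonal to $x_k$ has length $\asymp1/\varepsilon_k$. The other component is $O(1+1/\varepsilon_k)$, by $g_k^Tp_k=-1$ and (4.6). Hence

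$$\frac c{\varepsilon_k}\le|p_k|\le C\Big(1+\frac1{\varepsilon_k}\Big),\qquad\operatorname{dist}(0,\,x_k+\mathbb Rp_k)\ge\frac{c\,r_k}{1+\varepsilon_k}.\tag{4.9}$$

LEMMA 4.3. *There are $\varepsilon_0,\eta_0\in(0,1)$ such that the following holds for $0<\eta\le\eta_0$. Suppose that an iterate of the method applied to $F$ has $r_i\le2$, $m_i>0$, $E(A_i)\le1$, and $\varepsilon_i\le\varepsilon_0$. Then all search lines with $k\ge i$ have distance at least $c_\eta r_i$ from the origin, where $c_\eta>0$ does not depend on the run.*

*Proof.* Consider one step with $E(A_k)\le2$ and $\varepsilon=\varepsilon_k$ small, and write $r=r_k$. Parametrize the search line by arclength. By (4.6) and (4.9), the initial slope of $F$ is negative with modulus $\asymp\varepsilon$, and the second derivative is $\asymp1/r$ within distance $r$ of $x_k$. Convexity, $F_{k+1}\le F_k$, and $b_k\ge1-\sigma$ force the step to have length $\asymp\varepsilon r$. Therefore

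$$t_k\asymp\varepsilon^2r,\qquad b_k\asymp1,\qquad0\le r_k-r_{k+1}\le F_k-F_{k+1}\le t_k.\tag{4.10}$$

Since $\det(\bar x_k,\bar x_{k+1})=t_km_k$,

$$\Delta_k:=\theta_{k+1}-\theta_k=\frac{t_km_k}{|\bar x_{k+1}|^2}\big(1+O(\varepsilon)\big)\asymp\varepsilon.\tag{4.11}$$

Evaluate $e$, $X$, $h$, and $w$ at $(\theta_{k+1},A_k)$. Then $x_{k+1}=|\bar x_{k+1}|X$, and $p_k$ is $m_kX'/|\bar x_{k+1}|$ plus a multiple of $X$. So

$$p_k^TG(x_{k+1})p_k=m_k^2h/|\bar x_{k+1}|^3\asymp1/(\varepsilon^2r).$$

Along the step, $\nabla N^Tp_k=O(1)$ because $b_k\asymp1$, and $\nabla^2N=G(x_{k+1})+O((\varepsilon+\eta)/r)$. Integrating $p_k^T\nabla^2F\,p_k$ and using (4.11), we find

$$b_k=(1+r_{k+1})\frac{m_kh\Delta_k}{|\bar x_{k+1}|}\big(1+O(\varepsilon+\eta)\big).$$

Now (2.3), (4.7), and (4.8) give

$$\begin{aligned}m_{k+1}/m_k&=1-\eta\Delta_k\big(h\,e'^T\bar w+O(\varepsilon+\eta)\big),\\A_{k+1}&=A_k-\eta\Delta_k\big(h(\hat w-A_k\bar w)e'^T+O(\varepsilon+\eta)\big).\end{aligned}\tag{4.12}$$

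To leading order, the line search affects only the mesh $\Delta_k$.

By (4.10)–(4.12) and induction, until the angle has advanced by $2\pi$ from $\theta_i$ we have $A_k=A_i+O(\eta)$, $m_k/m_i=1+O(\eta)$, and $1-C\varepsilon_i\le r_k/r_i\le1$. For small $\varepsilon_0$ and $\eta_0$ the one-step estimates thus remain valid, with $\varepsilon_k\asymp\varepsilon_i$. So there is a first $j$ with $\theta_j\ge\theta_i+2\pi$. Summing (4.12) produces Riemann sums for (4.1) with mesh $O(\varepsilon_i)$, whence

$$m_j/m_i=1+\eta\big(\lambda(A_i)+O(\varepsilon_i+\eta)\big),\qquad A_j=A_i+\eta\big(\Phi(A_i)+O(\varepsilon_i+\eta)\big).$$

If $\varepsilon_0$ and $\eta_0$ are small enough, (4.5) gives

$$m_j\ge(1+\eta/2)m_i,\qquad E(A_j)\le(1-c\eta)E(A_i)+C\eta(\varepsilon_0+\eta)\le1.$$

Thus the hypotheses hold again at $j$, with $\varepsilon_j\le\varepsilon_i/(1+\eta/2)$. Repeating the argument, we obtain for all $k\ge i$

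$$r_k\ge r_i\prod_{l\ge0}\big(1-C\varepsilon_0(1+\eta/2)^{-l}\big).$$

The product is positive, and (4.9) completes the proof. □

*Proof of Theorem* 4.1. We must reach the hypotheses of Lemma 4.3 from $d_1=-s(g_1)$, and we must smooth $F$ at the origin. An exact step lowers the objective at least as much as any Wolfe step, so the lower bounds on decrease used below apply to both kinds of step.

Fix $x^0\in\Pi$ with $\|x^0\|=1$. For all small $\eta$ and all smooth $\zeta$ of sufficiently small $C^2$ norm, $F+\zeta$ is strongly convex. Near $x^0$ its gradient is bounded away from zero and its Hessian is bounded. By (2.2), the first step from any point near $x^0$ lowers it by at least a constant $c_1>0$, independent of $\eta$ and $\zeta$. Choose a closed ball $D$ about $x^0$, not containing $0$, on which all these functions vary by less than $c_1$. If $x_1\in D$, the level set of $x_2$ then misses $D$.

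Let $\chi$ be smooth, supported in $D$, and equal to one near $x^0$. Take $x^*\in\Pi$ with $\|x^*\|=1$ and $m^0:=-\frac12\det(\bar x^0,\bar x^*)\in(0,1)$, so close to $x^0$ that

$$\zeta(x)=2\chi(x)\big(\nu(x^*)-\nu(x^0)\big)^T(x-x^0)$$

has sufficiently small $C^2$ norm. Apply the method to $F+\zeta$. If $\eta=0$ and $x_1=x^0$, then $g_1=2\nu(x^*)$ and $p_1=-x^*/2$, so that $(m_1,A_1)=(m^0,0)$. Hence there is an open neighborhood $U\subset D$ of $x^0$ on which, for all small $\eta$, we have $|m_1-m^0|<m^0/4$, $E(A_1)<1/2$, and $1/2<r_1<3/2$. From $x_2$ onward the method sees only $F$.

Consider the initial iterations, for as long as

$$r_k>\varepsilon_0m^0/2,\qquad m^0/2\le m_k\le2m^0,\qquad E(A_k)\le1.\tag{4.13}$$

Let $C'$ denote constants that may depend on $m^0$ and $\varepsilon_0$, but not on $\eta$ or the run. By (4.9), or directly when $k=1$, we have $|p_k|\le C'$, and the search line has distance at least $1/C'$ from the origin. The Hessian is bounded by $C'$ on this line, so by (3.2) the objective decreases by at least $1/C'$. There are therefore at most $C'$ such iterations.

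Each of them has $b_k\le C'$, and by (4.7) and (4.8) it changes $(m_k,A_k)$ by at most $C'\eta$. Now fix $\eta>0$ so small that the last two conditions in (4.13) still hold at the first index $i$ at which (4.13) fails. Then $i\ge2$, $r_i\ge1/C'$, and $\varepsilon_i\le\varepsilon_0$. By Lemma 4.3, all search lines of all runs from $U$ miss a fixed ball $|x|\le\varrho$.

Decrease $\varrho$ and choose $\kappa>0$ so that this ball misses $D$ and $F>2\kappa+|x|^2$ on its boundary. Let $\omega$ be a smooth convex function with $\omega(t)=|t|$ for $|t|\ge\kappa/2$. Put $f=F+\zeta$ outside the ball, and inside it put

$$f=\tfrac12\big(F+\kappa+|x|^2+\omega(F-\kappa-|x|^2)\big).$$

This equals $F$ near the boundary and $\kappa+|x|^2$ near $0$, so $f$ is $C^\infty$. Since $|\omega'|\le1$ and $\omega''\ge0$, its Hessian in the ball dominates a convex combination of $\nabla^2F$ and $2I$. Thus $cI\preceq\nabla^2f\preceq CI$, with constants now depending on the whole construction, and the minimizer is $0$.

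By induction on $k$, every run for $f$ from $U$ is a run for $F+\zeta$, because the two functions agree near each search line. Hence $|x_k|>\varrho$ and $|g_k|\ge c\varrho$ for all $k$. □

## 5. Discussion.

Powell [15] observed that the Fletcher–Reeves method can take many short steps nearly orthogonal to the gradient. In a Euclidean norm, $|p_k|^2$ grows at most linearly while the gradients stay away from zero, and (3.1) brings such a phase to an end. Theorem 4.1 shows that for $n\ge3$ an arbitrarily small smooth change of the norm can make the phase permanent. Since exact steps are included, this also applies to the Fletcher–Reeves method with exact line searches.

The projection form (2.3) suggests a remedy, which is to replace the nearest point by a Bregman projection [4]. Starting from $z_0=0$, set

$$z_k=z_{k-1}+\tau_kg_k,\qquad d_k=-s(z_k),\qquad\text{where }\tau_k\text{ solves }g_k^Ts(z_k)=1.\tag{5.1}$$

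For a Euclidean norm, $d_k$ is exactly the vector $p_k$ of (2.3), so (5.1) is a second generalization of (1.1). It requires the solution of one monotone scalar equation per iteration, and no extra evaluations of $f$ or $g$.

PROPOSITION 5.1. *Suppose that $\frac12\|\cdot\|_*^2$ is differentiable and is strongly convex with modulus $1/K$ with respect to $\|\cdot\|_*$. Then (5.1) is well defined whenever $g_k\ne0$, and*

$$\frac{\|d_k\|^2}{(g_k^Td_k)^2}\le K\sum_{i=1}^k\frac1{\|g_i\|_*^2}.\tag{5.2}$$

*Under Assumption 3.1 and (1.2), the method stops at a stationary point or satisfies (1.3).*

*Proof.* The function $\varphi(\tau)=\frac12\|z_{k-1}+\tau g_k\|_*^2$ is strongly convex with modulus $\|g_k\|_*^2/K$. The equation for $\tau_k$ is $\varphi'(\tau_k)=1$, which has a unique solution. Moreover,

$$\varphi(0)\ge\varphi(\tau_k)-\tau_k+\frac{\tau_k^2\|g_k\|_*^2}{2K}\ge\varphi(\tau_k)-\frac K{2\|g_k\|_*^2}.$$

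Since $\|d_k\|=\|z_k\|_*$ and $g_k^Td_k=-1$, summation gives (5.2). We conclude as in [6]: if the gradients stayed away from zero, then $|d_k|^2\le Ck$, contrary to Lemma 3.2. □

The hypothesis holds for every regular norm. It also holds for the $\ell^r$ and Schatten $r$-norms with $2\le r<\infty$, where $K=r-1$ in every dimension [2].

Our negative results concern the method without restarts, and we have not estimated the condition number of the function in Theorem 4.1. For norms that are not regular, including $\ell^r$ with $r\ne2$, Corollary 3.6 applies. We have not decided whether convexity of $f$ or the strong Wolfe conditions restore convergence for some of them.
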